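\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gi}{\Gamma_{\mathrm{ind}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Optimal Load Limits of Random Walk Search in One-Hop Replication Networks of Sublinear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a one-hop replication network each node answers queries for its neighbors. Extra links let a random walk see more at every hop, but they also make every hop more expensive. Rodero-Merino et al.\ modeled this with queues whose service time is proportional to degree divided by capacity, and showed how to assign capacities to a given topology.

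Here we fix the capacities and optimize the topology. If the ratio $\kappa$ between the largest and smallest capacity is bounded, the best load limit of an $n$-node network of maximum degree $o(n)$ is asymptotically the value of an explicit convex program. The upper bound assumes nothing about mixing or degree correlations, and networks of bounded degree come arbitrarily close to it. The optimum can be far below the total capacity: on every connected network, the load limit is at most a constant times the geometric mean of the median and the largest capacity. Finally, we determine the cost of the assumption that neighboring degrees are independent. Among networks with good conductance and mean squared degree $o(\sqrt n)$, it lowers the best load limit by a factor $\Theta(\kappa^{1/5})$ in the worst case.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A search by \emph{random walk} passes a query from node to node, each time to a uniformly chosen neighbor, until some node can answer it. The rule has no parameters to tune. If the designer of a peer-to-peer system keeps it, and cannot choose the machines that join, the only thing left to choose is the topology. We ask how much can be gained by choosing it well.

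\paragraph*{One-hop Replication}
When every node indexes the resources of its neighbors, a search ends as soon as it reaches the destination or one of its neighbors. Rodero-Merino, Fern\'andez Anta, L\'opez and Cholvi~\cite{RFLC} treat such a system as a network of queues. In the model they simulate, a node of degree $d$ and capacity $c$ takes mean time $wd/c$ to process a query, where $w$ is the number of resources per node. They estimate the average search time and the \emph{load limit} $\gamma_o$, the rate of new searches at which some node saturates. Their estimates assume good conductance and independent degrees of neighbors. Within that model they show that, for a fixed degree distribution, the largest capacities should go to the largest degrees. They also observe that performance varies greatly with the degree distribution, but do not optimize over it.

\paragraph*{Previous Work on Topology Design}
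Guimer\`a et al.~\cite{Guimera} express congestion through expected numbers of visits, as we do, and look for optimal topologies by simulated annealing. Their nodes are identical, with service times that do not depend on degree. Ghoshal and Newman~\cite{GN} weigh search length against bandwidth by a mean-field calculation and recommend Poisson degrees. Cooper~\cite{Cooper} makes degrees proportional to the square root of content popularity. A square root also appears below, but it applies to capacities and has a different cause.

Unequal capacities are exploited by Gia~\cite{Gia} and by multi-tier overlays~\cite{SGL}. The closest optimality result we know is that of Reddy, Leonard and Loguinov~\cite{RLL}. They show that throughput is maximized when traffic is proportional to capacity, and they obtain such traffic by biasing the walk. With an unbiased walk and one-hop replication, the same links determine the traffic, the service times and the length of the searches. We show that this coupling can make almost all of the capacity useless.

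\paragraph*{Our Contributions}
We use unbiased walks, uniform sources and destinations, and the service times above, in units where $w=1$. Write $\kappa$ for a bound on $c_{\max}/c_{\min}$.
\begin{itemize}
\item \emph{The optimal load limit.} For fixed $\kappa$, the best load limit among networks of maximum degree $o(n)$ is asymptotically a quantity $\Gamma(c)$ given by a convex program (Theorem~\ref{thm:main}). It is approached by bounded-degree networks whose degrees are nearly proportional to the square roots of the capacities. For the Gnutella capacities used in~\cite{RFLC}, $\Gamma(c)\approx91.0$.
\item \emph{A bound for all topologies.} Every connected network, with any capacities, has $\gamma_o\le 11\sqrt{c_{\rm med}\,c_{\max}}$, where $c_{\rm med}$ is the median capacity (Theorem~\ref{thm:all}). So if half of the nodes are made $C$ times faster than the rest, the load limit is only $O(\sqrt C)$ times the capacity of a slow node.
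\item \emph{The optimal search time.} For fixed $\kappa$, maximum degree $o(n)$ and loads bounded away from zero, we characterize the least average search time, up to arbitrarily small relative changes in time and load (Theorem~\ref{thm:time}).
\item \emph{The cost of independent degrees.} For fixed $\kappa$ and large $n$, networks with nearly independent degrees come asymptotically within a factor $2\kappa^{1/5}$ of $\Gamma(c)$. For some capacities, all networks with independent degrees, good conductance and mean squared degree $o(\sqrt n)$ lose a factor of at least about $\kappa^{1/5}/4$ (Theorems~\ref{thm:ind} and~\ref{thm:fifth}).
\end{itemize}

The main difficulty is the upper bound in the first item. A network may have bottlenecks, and a search may end long before the walk mixes, so the stationary distribution cannot be used to count visits.

Section~\ref{sec:analysis} defines the model and bounds the number of visits to the nodes. Section~\ref{sec:load} treats the load limit and the search time. Section~\ref{sec:ind} deals with independent degrees, and Section~\ref{sec:concl} lists what remains open.

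\section{Analysis of the Visits of a Search}
\label{sec:analysis}

\subsection{Model and Assumptions}

A network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. Node $x$ has degree $d_x$ and capacity $c_x>0$. We write $y\sim x$ for adjacency, $N[x]$ for the set formed by $x$ and its neighbors, $\Delta$ for the maximum degree, and
\[
p=\frac{\Delta+1}{n},\qquad \av{f}=\frac1n\sum_{x\in V}f_x .
\]
Operations and inequalities on vectors are taken entry by entry.

A search has a source $X_0$ and a destination $t$, independent and uniform in $V$. It follows a simple random walk $X_0,X_1,\dots$ up to the first hop $\tau$ with $X_\tau\in N[t]$. Let $Y=X_\tau$ and $q_y=\Pr[Y=y]$. Let $v_x$ be the expected number of indices $0\le i\le\tau$ with $X_i=x$, and put
\[
a_x=v_x/d_x,\qquad W_x=d_xv_x=d_x^2a_x .
\]
We call $W_x$ the \emph{work} of $x$ per search. Note that $v_x\ge1/n$.

Searches arrive as a Poisson process of rate $\gamma$. Each visit to $x$ needs an exponential service of mean $d_x/c_x$, in order of arrival. The utilization of $x$ is then $\gamma W_x/c_x$. Taking destinations as customer classes, the product form for open networks~\cite{Kelly} and Little's law give the load limit and the average search time:
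\begin{equation}\label{eq:queue}
\gamma_o=\min_x\frac{c_x}{W_x},\qquad
T_r(G,\gamma)=\sum_x\frac{W_x}{c_x-\gamma W_x}\quad(\gamma<\gamma_o).
\end{equation}
We set $T_r=\infty$ for $\gamma\ge\gamma_o$. These are the expressions of~\cite{RFLC}, with the exact $v_x$ in place of an estimate.

We use the Laplacian $(Lf)_x=\sum_{y\sim x}(f_x-f_y)$, the neighbor average $(Pf)_x=d_x^{-1}\sum_{y\sim x}f_y$, and the Dirichlet form
\[
\En(f,g)=\sum_{\{x,y\}\in E}(f_x-f_y)(g_x-g_y)=\sum_x g_x(Lf)_x,\qquad \En(f)=\En(f,f).
\]

\subsection{Variation of the Visits along Links}

A visit to $x$ either starts the search or follows a non-final visit to a neighbor. Hence $v_x=1/n+\sum_{y\sim x}(v_y-q_y)/d_y$, that is,
\begin{equation}\label{eq:balance}
(La)_x=\frac1n-\nu_x,\qquad\text{where }\nu_x=\sum_{y\sim x}\frac{q_y}{d_y}\text{ and }\sum_x\nu_x=1 .
\end{equation}
Since $t$ is uniform, every $\phi:V\to\mathbb R$ satisfies $\En(a,\phi)=\Ex[\phi_t-(P\phi)_Y]$. Put $F(y,t)=(\phi_t-(P\phi)_y)^2$. Then
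\begin{equation}\label{eq:F}
\En(a,\phi)^2\le\Ex F(Y,t),\qquad
\sum_{t\in N[y]}F(y,t)\le\sum_{t\sim y}(\phi_t-\phi_y)^2 .
\end{equation}
The second inequality holds because its right side equals $\sum_{t\sim y}F(y,t)+d_yF(y,y)$.

We first show that truncations of $a$ have small energy when $p$ is small.

\begin{Lemma}\label{lem:ramp}
Let $0\le\alpha<\beta$ and $\phi=\min\{1,\max\{0,(a-\alpha)/(\beta-\alpha)\}\}$. Then
\[
(\beta-\alpha)\,\En(\phi)\le 2\Big(\frac{p\beta}{\beta-\alpha}\Big)^{1/3}.
\]
\end{Lemma}

\begin{Proof}
Put $J=\En(a,\phi)$. As $\phi$ is a nondecreasing function of $a$ with slope at most $1/(\beta-\alpha)$, we have $(\beta-\alpha)\En(\phi)\le J$.

Let the walk run forever, independently of $t$. Let $U_i$ be the fraction of nodes not covered before hop $i$, that is, outside $N[X_0]\cup\dots\cup N[X_{i-1}]$. Given the walk, $\tau\ge i$ has probability $U_i$. Thus $v_y=\Ex\sum_iU_i\mathbf 1\{X_i=y\}$.

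Fix $\delta>0$. The hops with $U_i<\delta$ newly cover, in total, a fraction less than $\delta$ of the nodes. At the other hops, $1\le U_i/\delta$. Since $0\le F\le1$,
\[
\Ex F(Y,t)\le\delta+\frac Z\delta,\qquad Z=\frac1n\sum_yv_y\sum_{t\in N[y]}F(y,t).
\]
Optimizing over $\delta$ and using (\ref{eq:F}) and $v_y\le\Delta a_y$, we obtain
\[
J^4\le4Z\le4p\sum_{\{x,y\}\in E}(a_x+a_y)(\phi_y-\phi_x)^2 .
\]
On a link with $\phi_y>\phi_x$ we have $a_x<\min\{a_y,\beta\}$, and so
\[
(\beta-\alpha)(a_x+a_y)(\phi_y-\phi_x)\le2a_y(\min\{a_y,\beta\}-a_x)\le2\beta(a_y-a_x).
\]
Therefore $J^4\le 8p\beta J/(\beta-\alpha)$, which gives the claim.
\end{Proof}

\subsection{Visits Needed to Find a Destination}

Let $d_xg_t(x)$ be the expected number of non-final visits to $x$ when the destination is $t$. Then $g_t=0$ on $N[t]$, $Lg_t=1/n$ outside $N[t]$, and
\begin{equation}\label{eq:g}
\En(g_t)=\av{g_t},\qquad a_x=\frac1n\sum_tg_t(x)+\frac{q_x}{d_x}.
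\end{equation}
The next bound is an instance of the classical variational method for hitting times~\cite{AF}.

\begin{Lemma}\label{lem:test}
Let $B\subseteq V$ and $h:V\to[0,1]$ satisfy $\av{\mathbf 1_Bh}\ge p$. Put $S_t=\sum_{y\sim t}d_yh_y^2$. For every $t$,
\[
\av{\mathbf 1_Bg_t}\,\Big(\sqrt{\En(h)}+\sqrt{S_t}\Big)^2\ge\big(\av{\mathbf 1_Bh}-p\big)^2 .
\]
\end{Lemma}

\begin{Proof}
Let $g$ vanish on $N[t]$ and solve $Lg=\mathbf 1_B/n$ elsewhere. The maximum principle gives $0\le g\le g_t$. Every $f$ that vanishes on $N[t]$ has $\En(g,f)=\av{\mathbf 1_Bf}$. In particular $\En(g)\le\av{\mathbf 1_Bg_t}$, and by Cauchy--Schwarz,
\[
\av{\mathbf 1_Bf}^2\le\av{\mathbf 1_Bg_t}\,\En(f).
\]
Take $f=h$ outside $N[t]$, so that $\av{\mathbf 1_Bf}\ge\av{\mathbf 1_Bh}-p$. A link leaving $N[t]$ joins some $y\sim t$ to some $z\notin N[t]$, and on it $|f_z-f_y|\le|h_z-h_y|+h_y$. On all other links $f$ varies no more than $h$. The triangle inequality in $\ell^2(E)$ gives $\sqrt{\En(f)}\le\sqrt{\En(h)}+\sqrt{S_t}$.
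\end{Proof}

Suppose that $a$ is noticeably different on two large sets. Lemma~\ref{lem:ramp} then places a narrow bottleneck between them, and Lemma~\ref{lem:test} shows that crossing it takes too many visits. This gives the following statement.

\begin{Lemma}\label{lem:level}
Let $0<\eta\le1/10$ and $p<2^{-16}\eta^{10}$. There is $\alpha>0$ such that each of the sets $\{x:a_x<\alpha\}$ and $\{x:a_x\ge(1+\eta)\alpha\}$ has fewer than $\eta n$ nodes.
\end{Lemma}

\begin{Proof}
Let $\alpha$ be the $\lceil\eta n\rceil$-th smallest entry of $a$. This settles the first set. Also, $B=\{x:a_x\le\alpha\}$ has $b=|B|/n\ge\eta$. Suppose that the second set, $H$, has at least $\eta n$ nodes.

Take $\phi$ as in Lemma~\ref{lem:ramp} with $\beta=(1+\eta)\alpha$, and let $h=1-\phi$. Then $h=1$ on $B$, $h=0$ on $H$, and
\begin{equation}\label{eq:small}
0<\alpha\En(h)\le\frac2\eta\Big(\frac{2p}\eta\Big)^{1/3}.
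\end{equation}
Because $h$ vanishes on $H$, we have $\sum_{t\in H}S_t\le\Delta\En(h)\le|H|\En(h)$. So the mean of $(\sqrt{\En(h)}+\sqrt{S_t})^2$ over $t\in H$ is at most $4\En(h)$. By (\ref{eq:g}), Lemma~\ref{lem:test} and Jensen's inequality,
\[
\alpha b\ge\av{\mathbf 1_Ba}\ge\frac1n\sum_{t\in H}\av{\mathbf 1_Bg_t}\ge\eta\,\frac{(b/2)^2}{4\En(h)} .
\]
Hence $\alpha\En(h)\ge\eta^2/16$. With (\ref{eq:small}) this forces $p\ge2^{-16}\eta^{10}$, a contradiction.
\end{Proof}

\subsection{Networks with a Spectral Gap}

A single overloaded node fixes the load limit, so our constructions need an estimate at every node. Let $\lambda$ be the second smallest eigenvalue of $L$. Then $\lambda\sum_x(f_x-\av f)^2\le\En(f)$ for all $f$. Put $\sigma_t=\sum_{y\sim t}d_y$.

\begin{Lemma}\label{lem:gap}
Every node $x$ of every network satisfies
\[
a_x\ge(1-p)^2\av{1/\sigma}-\sqrt{2/(n\lambda)} .
\]
If all degrees are at least $2$ and there are no cycles of length $3$ or $4$, then also
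\[
a_x\le(1+\lambda^{-1/2})^2\av{1/(\sigma-d)}+1/n+\sqrt{2/(n\lambda)} .
\]
\end{Lemma}

\begin{Proof}
Each value of the pair $(Y,t)$ has probability at most $1/n$. So (\ref{eq:F}) with $\phi=a$ gives $\En(a)^2\le2\En(a)/n$. It follows that $|a_x-\av a|\le\sqrt{2/(n\lambda)}$. The first bound now follows from (\ref{eq:g}) and Lemma~\ref{lem:test} with $B=V$ and $h=1$.

For the second, let $R$ be the set of nodes at distance $2$ from $t$. It has $\sigma_t-d_t$ elements. Each of them has a link to $N[t]$, where $g_t=0$. Therefore
\[
\sum_{z\in R}g_t(z)^2\le\En(g_t),\qquad\sum_{z\in R}(g_t(z)-\av{g_t})^2\le\En(g_t)/\lambda .
\]
By the triangle inequality, $\sqrt{|R|}\,\av{g_t}\le(1+\lambda^{-1/2})\sqrt{\En(g_t)}$. Since $\En(g_t)=\av{g_t}$, we get $\av{g_t}\le(1+\lambda^{-1/2})^2/|R|$. Average over $t$ and use (\ref{eq:g}) with $\av{q/d}\le1/n$.
\end{Proof}

\section{Optimal Load Limit and Duration of Searches}
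\label{sec:load}

\subsection{Wiring Plans}

A \emph{plan} is a symmetric nonnegative matrix $\omega$ indexed by $V$, with positive row sums. Diagonal entries are allowed. We write
\[
k_x=\sum_y\omega_{xy},\qquad s_x=\sum_y\omega_{xy}k_y ,
\]
and call $1/\av{1/s}$ the \emph{value} of the plan. One can think of $k_x$ as a rescaled degree, and of $s_x$ as the rescaled total degree of the neighbors of $x$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(c)=\max\Big\{\frac1{\av{1/s}}\;:\;\omega\text{ is a plan with }k\le\sqrt c\Big\}.
\end{equation}
Increasing a diagonal entry decreases no $s_x$, so we may require $k=\sqrt c$. Then $s$ is linear in $\omega$ and $s\ge c_{\min}$. Thus $1/\Gamma(c)$ is the minimum of a continuous convex function over a polytope.

The function $\Gamma$ is nondecreasing in $c$, and $\Gamma(\theta c)=\theta\Gamma(c)$ for $\theta>0$. The diagonal plan, the identity $\av s=\av{k^2}$ and the bound $s_x\le k_x\max_yk_y$ give
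\begin{equation}\label{eq:means}
\frac1{\av{1/c}}\le\Gamma(c)\le\min\Big\{\av c,\ \frac{\sqrt{c_{\max}}}{\av{1/\sqrt c}}\Big\}.
\end{equation}

\begin{Theorem}\label{thm:main}
For every $\kappa\ge1$ and $0<\eps<1$ there are $p_0>0$, $\Delta_0$ and $n_0$ such that the following hold whenever $c_{\max}\le\kappa c_{\min}$.
\begin{itemize}
\item[(a)] Every network with $p\le p_0$ has $\gamma_o\le(1+\eps)\Gamma(c)$.
\item[(b)] If $n\ge n_0$, some network with $\Delta\le\Delta_0$ has $\gamma_o\ge(1-\eps)\Gamma(c)$.
\end{itemize}
\end{Theorem}

The next two subsections prove the two parts.

\subsection{Upper Bound on the Load Limit}

We extract a plan from an arbitrary network. The result is a constraint on the work vector that does not involve the capacities.

\begin{Proposition}\label{prop:work}
For every $\delta>0$ there is $p_0>0$ such that every network with $p\le p_0$ satisfies $\Gamma\big((1+\delta)W+\delta\big)\ge1$.
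\end{Proposition}

\begin{Proof}
Let $\eta\le1/10$ be small, let $p<2^{-16}\eta^{10}$, and take $\alpha$ from Lemma~\ref{lem:level}. Put
\[
h=\min\{1,a/\alpha\},\qquad B=\{x:a_x<(1+\eta)\alpha\}.
\]
Then $\av{\mathbf 1_Bh}-p\ge1-3\eta$ and $\av{\mathbf 1_Ba}\le(1+\eta)\alpha$. Lemma~\ref{lem:ramp}, with thresholds $0$ and $\alpha$, gives $\alpha\En(h)\le2p^{1/3}\le\eta^2$. By Cauchy--Schwarz,
\[
\alpha\Big(\sqrt{\En(h)}+\sqrt{S_t}\Big)^2\le\big(\eta+\sqrt{\alpha S_t}\big)^2\le(1+\eta)(\eta+\alpha S_t).
\]
Averaging Lemma~\ref{lem:test} over $t$ and using (\ref{eq:g}), we obtain
\begin{equation}\label{eq:harm}
\frac1n\sum_t\frac1{\eta+\alpha S_t}\le\frac{(1+\eta)^2}{(1-3\eta)^2}.
\end{equation}

Set $\omega_{xy}=\sqrt\alpha\min\{h_x,h_y\}$ for $x\sim y$, and $\omega_{xy}=0$ for other distinct $x,y$. Since $\alpha h^2\le a$, these entries of row $x$ add up to at most
\[
\sqrt\alpha\,d_xh_x\le\sqrt{W_x}.
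\]
Choose the diagonal so that $k_x=\sqrt{W_x}+\eta^{1/4}$. Then $\omega_{xx}\ge\eta^{1/4}$. There are two cases.
\begin{itemize}
\item If $h_t=1$, then $s_t\ge\sqrt\eta+\sum_{y\sim t}(\sqrt\alpha\,h_y)(\sqrt\alpha\,d_yh_y)\ge\eta+\alpha S_t$.
\item Fewer than $\eta n$ nodes have $h_t<1$, and they have $s_t\ge\omega_{tt}k_t\ge\sqrt\eta$.
\end{itemize}
By (\ref{eq:harm}), $\av{1/s}\le C_\eta:=(1+\eta)^2/(1-3\eta)^2+\sqrt\eta$. Hence $\Gamma(C_\eta k^2)\ge1$. Finally,
\[
C_\eta k^2\le C_\eta(1+\eta^{1/4})(W+\eta^{1/4})\le(1+\delta)W+\delta
\]
when $\eta$ is small enough in terms of $\delta$.
\end{Proof}

To prove Theorem~\ref{thm:main}(a), rescale so that $c_{\min}=1$. Then $\Gamma(c)\le\kappa$. From $W\le c/\gamma_o$ we get $(1+\delta)W+\delta\le((1+\delta)/\gamma_o+\delta)\,c$. Proposition~\ref{prop:work} now gives
\[
1\le\frac{(1+\delta)\Gamma(c)}{\gamma_o}+\delta\kappa,
\qquad\text{so}\qquad
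\gamma_o\le\frac{1+\delta}{1-\delta\kappa}\,\Gamma(c).
\]
It suffices to take $\delta=\eps/(3\kappa)$.

\subsection{Networks that Reach the Bound}

We now turn a plan into a network.

\begin{Proposition}\label{prop:build}
Fix $m$, $K$ and $\eps>0$. Let $V$ be divided into at most $m$ classes $V_i$. Let $\omega$ be a plan that is constant on each block $V_i\times V_j$ and has $1\le k\le K$. For large $n$ there is a network of bounded degree with
\[
W_x\le(1+\eps)\,k_x^2\av{1/s}\quad\text{for all }x,
\]
and with $W_x\ge(1-\eps)k_x^2\av{1/s}$ for all but boundedly many $x$. The bounds and the threshold on $n$ depend only on $m$, $K$ and $\eps$.
\end{Proposition}

\begin{Proof}
Fix an even $d_0\ge20$. A uniformly random $d_0$-regular graph has second largest adjacency eigenvalue at most $2\sqrt{d_0-1}+1$ with probability tending to $1$~\cite{Friedman}. It has no cycles of length $3$ or $4$ with probability tending to a positive limit~\cite{Bollobas}. So for large $n$ we can start from a $d_0$-regular graph on $V$ with no such cycles and with $\lambda\ge d_0/2$. Adding links cannot decrease $\lambda$.

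Let $n_i=|V_i|$, and let $\omega_{ij}$ be the entry of the plan on $V_i\times V_j$. Spread $\lfloor D\omega_{ij}n_in_j\rfloor$ free endpoints of type $(i,j)$ as evenly as possible over $V_i$, where $D$ is a large constant. The number that each node receives is within $1$ of $D\omega_{ij}n_j$.

We join endpoints by the usual greedy method for graphs of large girth. While there are free endpoints of types $(i,j)$ and $(j,i)$ on two nodes at distance at least $4$, use them to form a link. This creates no cycle shorter than $5$, and degrees stay at most $\Delta_0=DK+m+d_0$.

Types $(i,j)$ and $(j,i)$ always have equally many free endpoints. If an endpoint of type $(i,j)$ is left on $x$ at the end, all those of type $(j,i)$ lie within distance $3$ of $x$. So at most $2m^2\Delta_0^4$ endpoints are left. Call a node \emph{complete} if neither it nor any neighbor has a free endpoint. The number of other nodes is bounded independently of $n$.

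Below, the constants in $O(\cdot)$ depend only on $m$, $K$ and $d_0$. Every node has $d_x\le Dk_x+O(1)$. A complete node $x\in V_i$ has $D\omega_{ij}n_j+O(1)$ neighbors in $V_j$, and therefore
\begin{equation}\label{eq:complete}
d_x=Dk_x+O(1),\qquad\sigma_x=D^2s_x+O(D).
\end{equation}
Since $1\le s\le K^2$, Lemma~\ref{lem:gap} gives, for all $x$ and as $n\to\infty$,
\[
1-O(1/D)-o(1)\le\frac{D^2a_x}{\av{1/s}}\le\big(1+\sqrt{2/d_0}\big)^2+O(1/D)+o(1).
\]
Choose $d_0$, then $D$, and then $n$ large, and recall that $W_x=d_x^2a_x$.
\end{Proof}

To prove Theorem~\ref{thm:main}(b), let $c_{\min}=1$ and round each capacity down to a power of $1+\eps/2$. The rounded vector $c'$ divides $V$ into boundedly many classes. Take an optimal plan for $c'$ with $k=\sqrt{c'}$, and replace the entries of each block by their mean. This preserves symmetry and $k$, and it replaces $s$ by its mean on each class. By convexity the plan is still optimal. Proposition~\ref{prop:build}, with accuracy $\eps/2$, gives a network with
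\[
\gamma_o\ge\frac{\Gamma(c')}{1+\eps/2}\ge\frac{\Gamma(c)}{(1+\eps/2)^2}\ge(1-\eps)\Gamma(c).
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Networks of Arbitrary Degree}

Theorem~\ref{thm:main}(a) needs some restriction on degrees. With unit capacities, $\Gamma(c)=1$ by (\ref{eq:means}). But on the complete bipartite graph $K_{n/2,n/2}$ a search makes $3/2-1/n$ visits on average, so $\gamma_o\to4/3$. The square-root dependence on $c_{\max}$, however, holds for every network of every size.

\begin{Theorem}\label{thm:all}
Let $c_{\rm med}$ be the $\lceil n/2\rceil$-th smallest capacity. Every network has $\gamma_o\le11\sqrt{c_{\rm med}\,c_{\max}}$.
\end{Theorem}

\begin{Proof}
Let $R=\{x:c_x\le c_{\rm med}\}$ and $u=|R|/n\ge1/2$. Put $A=c_{\rm med}/\gamma_o$ and $A'=c_{\max}/\gamma_o$. Then $W\le A$ on $R$ and $W\le A'$ everywhere.

Given the infinite walk, list the nodes of $R$ in the order in which they are covered, breaking ties arbitrarily. The search for the $j$-th of them covers at least $j$ nodes of $R$. Hence
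\begin{equation}\label{eq:scan}
\sum_{x\in R}\Big(v_x+\sum_{y\sim x}v_y\Big)=\Ex\sum_{i\le\tau}|N[X_i]\cap R|\ge\frac{|R|^2}{2n}.
\end{equation}

For $x\in R$ we have $v_x\le A\le\sqrt{AA'}$. Also $d_x\le nA$, because $v_x\ge1/n$. By (\ref{eq:balance}), $\sum_{y\sim x}a_y\le v_x+\nu_x$. Using $v_y=\sqrt{a_yW_y}$ and Cauchy--Schwarz,
\[
\sum_{y\sim x}v_y\le\sqrt{A'd_x(v_x+\nu_x)}\le\sqrt{AA'(1+n\nu_x)} .
\]
Sum over $R$, and apply Cauchy--Schwarz again with $\sum_x\nu_x=1$. Then (\ref{eq:scan}) yields
\[
u^2/2\le\sqrt{AA'}\,\big(u+\sqrt{u^2+u}\big).
\]
For $u\ge1/2$ this implies $1/\sqrt{AA'}\le4+4\sqrt3<11$.
\end{Proof}

\subsection{Average Search Duration}

Proposition~\ref{prop:work} and Theorem~\ref{thm:main}(b) say that, up to small errors, a network of sublinear degree can keep its work below a vector $z$ exactly when $\Gamma(z)\ge1$. In view of (\ref{eq:queue}), define
\[
\Psi_\gamma(z)=\sum_x\frac{z_x}{c_x-\gamma z_x},\qquad
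T^*(\gamma)=\inf\{\Psi_\gamma(z):0<z<c/\gamma,\ \Gamma(z)\ge1\}.
\]
This is finite exactly when $\gamma<\Gamma(c)$.

\begin{Theorem}\label{thm:time}
For every $\kappa\ge1$ and $0<\eps<1/2$ there are $p_0>0$, $\Delta_0$ and $n_0$ such that the following hold whenever $c_{\max}\le\kappa c_{\min}$.
\begin{itemize}
\item[(a)] For every $\gamma>0$ and every network $G$ with $p\le p_0$,
\[T_r(G,\gamma)\ge(1-2\eps)\,T^*((1-\eps)\gamma).\]
\item[(b)] If $n\ge n_0$ and $\eps c_{\min}\le\gamma<\Gamma(c)$, some network $G$ with $\Delta\le\Delta_0$ has
\[T_r(G,(1-\eps)\gamma)\le T^*(\gamma)/(1-2\eps).\]
\end{itemize}
\end{Theorem}

\begin{Proof}
Let $c_{\min}=1$ and $\gamma'=(1-\eps)\gamma$. By Theorem~\ref{thm:all} we may assume $\gamma\le11\kappa$. By (\ref{eq:means}), $\Gamma(z)\ge1$ implies $\av z\ge1$, so $T^*\ge n/\kappa$ at every load.

Let $\delta(1+11\kappa)\le\eps/2$. Suppose that $0<z<c/\gamma$ and $0<z'\le(1+\delta)z+\delta$. Then $c-\gamma'z'\ge(1-\eps)(c-\gamma z)+\eps/2$, and so
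\begin{equation}\label{eq:perturb}
\Psi_{\gamma'}(z')\le\frac{1+\delta}{1-\eps}\,\Psi_\gamma(z)+\frac{2\delta n}\eps .
\end{equation}

For (a), we may assume $\gamma<\gamma_o$. Take $z=W$ and $z'=(1+\delta)W+\delta$. By Proposition~\ref{prop:work}, the left side of (\ref{eq:perturb}) is at least $T^*(\gamma')$.

For (b), take a feasible $z$ with $\Psi_\gamma(z)\le(1+\delta)T^*(\gamma)$. Since $z\le\kappa/\eps$, the entries of $z+\delta/2$ have bounded ratio. Theorem~\ref{thm:main}(b), applied with these as capacities, gives a network with $W\le(1+\delta)(z+\delta/2)$. Use (\ref{eq:perturb}) with $z'=W$.

In both cases the last term of (\ref{eq:perturb}) is at most $(2\delta\kappa/\eps)T^*$, and a small enough $\delta$ gives the claim.
\end{Proof}

\subsection{Evaluation on Two Capacity Distributions}

\paragraph*{Two Equal Classes}
Let half of the nodes have capacity $1$ and half have capacity $C=r^2\ge1$. As before, we may take a plan that is constant on blocks. If each slow node gives total weight $y\in[0,1]$ to the fast class, the two values of $s$ are $1+y(r-1)$ and $r^2-y(r-1)$. Their sum is fixed and they are closest at $y=1$. Hence
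\[
\Gamma(c)=\frac{2r(r^2-r+1)}{r^2+1}\sim2\sqrt C\qquad(C\to\infty),
\]
while the mean capacity is $(C+1)/2$. In particular, Theorem~\ref{thm:all} is tight up to its constant.

\paragraph*{Gnutella Capacities}
The experiments in~\cite{RFLC} use capacities $1,10,10^2,10^3,10^4$ in proportions $20\%$, $45\%$, $30\%$, $4.9\%$, $0.1\%$. Their mean is $93.7$. With $k=\sqrt c$, the total row sums of the five classes, divided by $n$, are about $0.2$, $1.423$, $3$, $1.550$ and $0.1$.

Match this weight in opposite order. Class~1 takes all of class~5, and its remaining $0.1$ from class~4. Class~2 is matched entirely to class~4. The rest of class~4 goes to class~3, and the rest of class~3 to itself. The values of $s$ are about $65.8$, $100$, $101.9$, $99.3$ and $100$, and the plan has value above $91.0$.

Conversely, in any plan the contribution $y$ of class~1 to $\av s$ is at most $10+\sqrt{10}$. By convexity, $\av{1/s}\ge0.2^2/y+0.8^2/(93.7-y)>1/91.1$. So $91.0<\Gamma(c)<91.1$.

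The table compares this with three plans of the form $\omega_{xy}=k_xk_y/\sum_zk_z$, which wire the nodes independently. By Proposition~\ref{prop:build}, each value is approached by the load limits of the corresponding networks.

\begin{center}
\begin{tabular}{|l|l|r|}
\hline
Degrees & Wiring & Value\\
\hline
proportional to capacity, $k=c/100$ & independent & $0.65$\\
equal, $k=1$ & independent & $1$\\
square root of capacity, $k=\sqrt c$ & independent & $40.0$\\
square root of capacity, $k=\sqrt c$ & slow to fast & $91.0$\\
\hline
\end{tabular}
\end{center}

\section{The Cost of Independent Degrees}
\label{sec:ind}

The last two rows of the table have the same degrees but very different load limits. We now find how large the loss from independent wiring can be, even when the degrees are chosen to suit it.

\subsection{Best Load Limit under Independence}

The independence assumption, in the form tested in~\cite{RFLC}, says that the degree at one end of a link does not depend on the degree at the other. It implies that the mean of $\sigma_x/d_x$ over the nodes of any given degree is $\av{d^2}/\av d$. We need only a weak consequence of this. Call a network \emph{$\eps$-uncorrelated} if
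\[
\av{\sigma/d^2}\le(1+\eps)\,\av{1/d}\,\av{d^2}/\av d .
\]
Exact independence gives equality with $\eps=0$. The independent plan $\omega_{xy}=k_xk_y/\sum_zk_z$ has value
\[
I(k)=\frac{\av{k^2}}{\av k\av{1/k}},\qquad\text{and we set}\qquad\Gi(c)=\sup_{0<k\le\sqrt c}I(k).
\]

\begin{Theorem}\label{thm:ind}
Fix $\eps>0$ and let $n\to\infty$.
\begin{itemize}
\item[(a)] Any sequence of $\eps$-uncorrelated networks with conductance bounded away from zero and $\av{d^2}=o(\sqrt n)$ has $\gamma_o\le(1+\eps+o(1))\,\Gi(c)$.
\item[(b)] If $c_{\max}/c_{\min}$ is bounded, there is such a sequence, of bounded degree, with $\gamma_o\ge(1-\eps)\Gi(c)$ for all large $n$.
\end{itemize}
\end{Theorem}

\begin{Proof}
(a) For conductance $\Phi$, Cheeger's inequality says that the spectral gap of the walk is at least $\Phi^2/2$~\cite{SJ}. Since all degrees are at least $1$, also $\lambda\ge\Phi^2/2$. Moreover $\av{1/\sigma}\ge1/\av\sigma=1/\av{d^2}$, and $p\to0$ because $\Delta^2\le n\av{d^2}$. So Lemma~\ref{lem:gap} and Cauchy--Schwarz give
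\[
a_{\min}\ge(1-o(1))\av{1/\sigma}\ge(1-o(1))\frac{\av{1/d}^2}{\av{\sigma/d^2}}\ge\frac{1-o(1)}{(1+\eps)I(d)} .
\]
The vector $k=\sqrt{\gamma_oa_{\min}}\,d$ has $k^2\le\gamma_oW\le c$. Hence $\Gi(c)\ge I(k)=\gamma_oa_{\min}I(d)$, and (a) follows.

(b) Let $c_{\min}=1$. Suppose we raise together the smallest entries of $k$, whose common value is $\theta$. The derivative of $\log I$ is a positive multiple of
\[
\frac{2\theta}{\av{k^2}}-\frac1{\av k}+\frac1{\theta^2\av{1/k}} .
\]
This is positive, since $\theta^2\av{1/k}\le\theta\le\av k$. So the supremum is attained at some $k$ with $1\le k\le\sqrt c$. Round its entries down to powers of $1+\delta$, which loses a factor at most $(1+\delta)^3$ in $I$. Apply Proposition~\ref{prop:build} to the resulting independent plan. For small $\delta$ and high enough accuracy, $\gamma_o\ge(1-\eps)\Gi(c)$.

By (\ref{eq:complete}), both $\av{\sigma/d^2}$ and $\av{1/d}\av{d^2}/\av d$ equal $\av{1/k}\av{k^2}/\av k$ up to a factor $1+O(1/D)+o(1)$. So the network is $\eps$-uncorrelated for large $D$ and $n$. Its conductance is at least $\lambda/(2\Delta_0)$.
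\end{Proof}

The networks in (b) are nearly independent in a stronger sense too. All complete nodes have the same proportions of neighbors in each class, up to $O(1/D)$.

\subsection{The Worst Case over Capacity Distributions}

\begin{Theorem}\label{thm:fifth}
If $c_{\max}\le\kappa c_{\min}$, then $\Gamma(c)\le2\kappa^{1/5}\,\Gi(c)$. Conversely, let $\kappa=M^{10}$ for an integer $M\ge2$, and let $M^6$ divide $n$. Then some capacities with $c_{\max}/c_{\min}=\kappa$ have $\Gamma(c)\ge\frac14\kappa^{1/5}\,\Gi(c)$.
\end{Theorem}

\begin{Proof}
For the first claim, rescale so that $\Gamma(c)=1$. Put $k=\sqrt c$ and $r=1/\av{1/k}$. By (\ref{eq:means}), $\av{k^2}\ge1$ and $k_{\max}\ge1/r$. Thus $k_{\min}\ge1/(r\sqrt\kappa)$. We compare two choices of degrees.

The first is $k$ itself. As $\av k\le\sqrt{\av{k^2}}$, it gives
\begin{equation}\label{eq:first}
\Gi(c)\ge I(k)\ge r\sqrt{\av{k^2}}\ge r .
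\end{equation}

The second keeps large degrees only at the nodes needed to serve the slow ones. Let $R=\{x:k_x<2r\}$ and $u=|R|/n$. The nodes outside $R$ contribute at most $1/(2r)$ to $\av{1/k}=1/r$. So $u/k_{\min}\ge1/(2r)$, and
\[
u\ge\frac1{2r^2\sqrt\kappa}.
\]
Take an optimal plan with row sums $k$, and put $b_y=\sum_{x\in R}\omega_{xy}\le k_y$. Then $\av b=\av{\mathbf 1_Rk}\le2r$. By Cauchy--Schwarz and $\av{1/s}=1$, we also have $\av{bk}=\av{\mathbf 1_Rs}\ge u^2$.

For each $y$, set $k'_y=k_y$ with probability $b_y/k_y$, and otherwise set $k'_y=\min\{k_y,2r\}$. Then $\Ex\av{k'^2}\ge\av{bk}\ge u^2$ and $\Ex\av{k'}\le\av b+2r\le4r$. So some outcome has $\av{k'^2}/\av{k'}\ge u^2/(4r)$. Every outcome has $\av{1/k'}\le3/(2r)$. Therefore
\begin{equation}\label{eq:second}
\Gi(c)\ge\frac{u^2}6\ge\frac1{24\,r^4\kappa}.
\end{equation}
Multiplying (\ref{eq:second}) by the fourth power of (\ref{eq:first}) gives $\Gi(c)^5\ge1/(24\kappa)$. This proves the first claim.

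For the second claim, use three classes:
\begin{itemize}
\item $n/M$ slow nodes, of capacity $1$;
\item $n/M^6$ fast nodes, of capacity $M^{10}$;
\item all the other nodes, of capacity $M^6$.
\end{itemize}
With $k=\sqrt c$, the slow and fast classes both have total row sum $n/M$. Match them to each other, and match the third class to itself. Then $s=M^5$ on the first two classes and $s=M^6$ on the third. Hence
\[
\av{1/s}\le M^{-6}+M^{-11}+(1-1/M)M^{-6}\le2M^{-6},
\]
and $\Gamma(c)\ge M^6/2$.

On the other hand, every $0<k\le\sqrt c$ has $\av{k^2}\le M^3\av k+M^4$, $\av{1/k}\ge1/M$ and $\av k\av{1/k}\ge1$. So
\[
I(k)\le\frac{M^3}{\av{1/k}}+\frac{M^4}{\av k\av{1/k}}\le2M^4 .
\]
The ratio $\Gamma(c)/\Gi(c)$ is at least $M^2/4=\kappa^{1/5}/4$.
\end{Proof}

In this example the slow nodes can afford few links, so they are easy to find only if those links lead to fast nodes. Independent wiring cannot reserve the fast nodes for them.

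\section{Conclusions}
\label{sec:concl}

For service times proportional to degree and capacities of bounded ratio, we have determined the asymptotically best load limit of unbiased random walk search on one-hop replication networks of sublinear degree. Bounded degrees, nearly proportional to the square roots of the capacities, suffice to approach it. The links must be chosen with the capacities in mind, since independent wiring loses a factor of order $\kappa^{1/5}$ in the worst case.

Apart from Theorems~\ref{thm:all} and~\ref{thm:fifth}, the theorems are asymptotic. Our proof allows $p_0$ of order $(\eps/\kappa)^{40}$ in Theorem~\ref{thm:main}(a), which is too small to certify optimality at practical sizes. We also do not know the exact optimum when degrees of order $n$ are allowed. For unit capacities, the value $4/3$ of the balanced complete bipartite graph is a natural candidate. Biased walks, walks that avoid the previous node, and service times that are not linear in the degree remain to be studied.

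\end{document}
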